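\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Geff}{G^{\mathrm{eff}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{The Price of Sequential Encoding: Redundancy of Lossy Codes for Finite Memoryless Sources under Rate and Leakage Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder reads $N$ independent and identically distributed symbols and releases its bits under cumulative rate and leakage constraints, while the decoder waits until the end. Ghourchian, Stavrou, Oechtering and Skoglund showed that the limiting distortion depends only on the concave hull of an effective rate profile. We study the redundancy, which is the least total expected distortion minus $N$ times this limit. We assume finite alphabets and distortions, deterministic encoders, a distortion-rate function $D$ with a positive continuous second derivative around the rates in use, and a mild regularity condition on the profiles. Block codes have redundancy $O(\log N)$. We prove that on a link of constant rate $R$, with an inactive leakage constraint, the redundancy is asymptotic to
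\[
\Big(\tfrac{3\pi^2}{2}R^2D'(R)^2D''(R)\Big)^{1/3}N^{1/3}(\log N)^{2/3},
\]
and that this is attained by blocks whose lengths follow a cycloid. For general profiles we find the exact coefficient of $\sqrt{N\log N}$. When the hull is piecewise linear, we find the exact coefficient of $N^{1/3}(\log N)^{2/3}$. When the effective profile meets its hull at finitely many points, none of them tangentially, we find the exact coefficient of $(\log N)^2$. The converses use a weak form of Talagrand's convolution inequality.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper studies how much distortion a lossy source code loses because its encoder must transmit while it is still reading the source. We work in the framework of Ghourchian, Stavrou, Oechtering and Skoglund \cite{GSOS}. An independent and identically distributed (IID) sequence of length $N$ is observed in order. A \emph{cumulative rate distribution function} (CRDF) prescribes how many bits leave the encoder by each time, and a \emph{cumulative leakage function} (CLF) limits what these bits may reveal. The decoder acts once, after the last bit.

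The basic example is a sensor that uploads a recording over a link of constant rate $R$ and must finish when the recording ends. Capacity that is not used at once is lost. No symbol has a deadline of its own, and neither terminal is limited in memory or computation. By the main theorem of \cite{GSOS}, the sensor attains the distortion-rate function $D(R)$ in the limit, just as if it could send all of its bits at the end. More generally, two schedules give the same limit if their effective CRDFs have the same concave hull.

That theorem fixes the number of sub-blocks and lets their length grow. It does not say how a recording of a given length should be divided, what the schedule costs at that length, or whether dividing into blocks is a good idea at all. An encoder could instead keep refining all past symbols, or use a tree code with unbounded memory. Since every reproduction symbol may depend on every bit, the converse for block codes cannot be applied to each part of the sequence separately.

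We answer these questions for finite alphabets, finite distortions and deterministic encoders, under assumptions (A1) and (A2) of Section~\ref{sec:problem}. The main assumption is that $D''$ is continuous and positive around the rates in use. The cost of the schedule can then be polynomial in $N$. It has order $\sqrt{N\log N}$ if the hull has nonzero curvature on a set of positive measure. It has order $N^{1/3}(\log N)^{2/3}$ if the hull is piecewise linear and meets the effective CRDF on a set of positive measure, as on the constant-rate link. It is $O((\log N)^2)$ if they meet at finitely many points, none of them tangentially. In each case we compute the coefficient exactly. Whenever it is positive, a concatenation of block codes of suitable unequal lengths is optimal to leading order among all sequential codes.

\emph{\bf Literature Review}:
The first-order theory of rate and leakage profiles is due to \cite{GSOS}, and a source-channel version is studied in \cite{GOS}. To our knowledge, the rate of convergence in this model has not been determined before. Sequential coding of a fixed number of correlated frames is treated in \cite{VB,MI}. Causal codes \cite{NG}, codes with limited lookahead \cite{AW} and lossless codes with bounded delay \cite{SMFZ} restrict how each reproduction symbol depends on the future of the source. Our model has no such restriction.

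The redundancy of lossy block codes was studied by Pilc \cite{Pilc}. Zhang, Yang and Wei \cite{ZYW} showed, under regularity conditions, that the best fixed-rate code of length $\ell$ has total excess distortion $(\frac12+o(1))|D'(R)|\log\ell$; see also \cite{YZ}. Pointwise and excess-distortion results appear in \cite{Kont,KV,Tan}, and Fan \cite{Fan} recently found the logarithmic coefficients for variable-length codes. In these works the encoder sees the whole block before it transmits. We use their methods for single blocks: random coding with a tilted distribution, and a change of measure based on the dual form of the rate-distortion function.

Our converse also draws on the study of Talagrand's convolution conjecture \cite{Tal}, which says that noise improves Markov's inequality. The Gaussian version was proved by Eldan and Lee \cite{EL} and Lehec \cite{Leh}. Chen \cite{Chen} proved the Boolean version up to a power of an iterated logarithm, Lu, Guo and Fang \cite{LGF} removed that factor, and Marsh \cite{Marsh} extended the result to finite product spaces. We need only a weaker, dimension-dependent bound. We give a short proof of it and claim no novelty for its statement. We use it to charge a sequential code about $\frac12\log\ell$ nats on every interval of length $\ell$ in which it sends information about that same interval at a positive rate.

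Section~\ref{sec:problem} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} proves them, using lemmas that are collected in Section~\ref{sec:lemmas}. Section~\ref{sec:conclusion} concludes.

\emph{Notations}:
Logarithms are natural and rates are in nats. We write $x^t=(x_1,\dots,x_t)$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. An interval $I=(u,t]$ with integer endpoints has length $|I|=t-u$, and $X_I=(X_{u+1},\dots,X_t)$. The symbol $P(A|B)$ denotes the conditional probability mass function (PMF) of $A$ given $B$, evaluated at the random pair $(A,B)$. A term is $o_P(T)$ if its ratio to $T$ tends to zero in probability. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $N$ or on the code.

\section{Problem Statement and New Definitions}\label{sec:problem}
The source $X_1,X_2,\dots$ is IID with a positive PMF $p$ on a finite set $\mathcal X$. The reproduction alphabet $\hat{\mathcal X}$ is finite, the distortion function is $d\colon\mathcal X\times\hat{\mathcal X}\to[0,d_{\max}]$, and $D(\cdot)$ is the distortion-rate function. As in \cite{GSOS}, the CRDF $G$ and the CLF $L$ are non-decreasing, right-continuous functions from $[0,1]$ to $[0,\infty)$ that vanish at $0$.

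\begin{definition}[Sequential code]\label{def:code}
Let $n_t=\lfloor NG(t/N)/\log2\rfloor$. A $(G,L,N)$-code consists of a deterministic encoder, which maps $X^N$ to a string $M$ of $n_N$ bits, and a decoder, which maps $M$ to $\hat X^N$. For every $t\le N$, the prefix $M_{[t]}$ formed by the first $n_t$ bits must be a function of $X^t$ and must satisfy $I(X^t;M_{[t]})\le NL(t/N)$.
\end{definition}

This is the model of \cite{GSOS} with one symbol per sub-block, except that we round the cumulative number of bits rather than the size of each message. Up to rounding, a fixed number $k$ of long sub-blocks corresponds to step functions $G$ and $L$ with jumps at multiples of $1/k$.

\begin{definition}[Hull and contact set]
Let $c_0=\sup_\alpha(G(\alpha)-L(\alpha))$. The effective CRDF of \cite{GSOS} is $\Geff=(G-c_0)^+$. Let $\Gamma$ be its concave hull, that is, its least concave majorant on $[0,1]$. The \emph{contact set} is
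\[
\K=\{\alpha\in[0,1]:\Geff(\alpha)=\Gamma(\alpha)\}.
\]
If $\Gamma$ is piecewise linear, with finitely many pieces, its \emph{vertices} are $0$, $1$ and the points where its slope changes.
\end{definition}

We make two assumptions.
\begin{itemize}
\item[(A1)] The chord slopes of $\Gamma$ lie in a compact subset of an open interval of positive rates on which $D$ is twice continuously differentiable and $D''>0$.
\item[(A2)] $c_0-\max_{0\le t\le N}\big(G(t/N)-L(t/N)\big)=O(1/N)$.
\end{itemize}
Assumption (A2) says that sampling the leakage constraint at $N$ instants loses little. It holds if $L\ge G$, in which case the leakage constraint is inactive. By monotonicity, it also holds if either $G$ or $L$ is Lipschitz. Assumption (A1) excludes linear distortion-rate functions, such as those of the erasure and log-loss examples in \cite{GSOS}.

For $\alpha\in[0,1)$, let $r(\alpha)$ be the right derivative of $\Gamma$ and let $s(\alpha)=-D'(r(\alpha))$. We call $s$ the \emph{price} of a nat. It is right-continuous, non-decreasing, and bounded away from $0$ and $\infty$.

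The function $\Geff$ is upper semicontinuous, which gives the following standard facts. The set $\K$ is closed and contains $0$ and $1$. The difference $\Gamma-\Geff$ has a positive minimum on each nonempty compact set disjoint from $\K$. The hull is affine on each component of $[0,1]\setminus\K$.

\begin{definition}[Redundancy]
The redundancy at length $N$ is
\[
\rho_N=\min\ \E\sum_{t=1}^Nd(X_t,\hat X_t)-N\int_0^1D(r(\alpha))\ud\alpha,
\]
where the minimum is over all $(G,L,N)$-codes.
\end{definition}

The integral is the limiting distortion found in \cite[Theorem 2]{GSOS}. The excess distortion per symbol is $\rho_N/N$.

\section{Main Results}\label{sec:main}
All three theorems come from one trade-off. To code in long blocks without leaving the link idle, the encoder needs a \emph{backlog} of information about past symbols that it has not yet sent. A backlog of $B$ nats permits blocks of length about $B/r$, and each block of length $\ell$ costs about $\frac s2\log\ell$ in distortion. On the other hand, the backlog has to be built by giving early symbols too much rate, and cleared by giving late symbols too little. The converses show that no other kind of code escapes this trade-off.

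The first theorem needs no smoothness of $G$ or $L$ beyond (A1) and (A2).

\begin{theorem}[General profiles]\label{thm:curved}
Under (A1) and (A2),
\begin{equation}\label{eq:thm1}
\lim_{N\to\infty}\frac{\rho_N}{\sqrt{N\log N}}=\int_0^1\sqrt{r(\alpha)s(\alpha)s'(\alpha)}\ud\alpha,
\end{equation}
where $s'=D''(r)\,|\Gamma''|$ is the almost-everywhere derivative of $s$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sub:curved}.
\end{IEEEproof}

Where the price is strictly increasing, a backlog has a cost that is linear in its size, and the best blocks have length of order $\sqrt{N\log N}$. On a linear piece of the hull the price is constant and \eqref{eq:thm1} receives no contribution. The cost of the backlog is then quadratic, which leads to the next scale.

\begin{theorem}[Piecewise linear hulls]\label{thm:linear}
Assume (A1) and (A2), and let $\Gamma$ be piecewise linear. Then
\begin{equation}\label{eq:thm2}
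\lim_{N\to\infty}\frac{\rho_N}{N^{1/3}(\log N)^{2/3}}=\Phi(\K):=\min_b\left\{\int_0^1\frac{D''(r)}2\,(b')^2\ud\alpha+\int_\K\frac{rs}{3b}\ud\alpha\right\}.
\end{equation}
The minimum is over absolutely continuous $b\colon[0,1]\to[0,\infty)$ that vanish at the vertices, with $1/0=\infty$. The constant $\Phi(\K)$ is finite, and it is positive if and only if $\K$ has positive Lebesgue measure.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sub:linear}.
\end{IEEEproof}

Here $b$ is the backlog in units of $N^{2/3}(\log N)^{1/3}$ nats. Unlike \eqref{eq:thm1}, the constant is not a function of the hull alone.

\begin{corollary}[Constant-rate link]\label{cor:cycloid}
Let $G(\alpha)=R\alpha$ with $R>0$, and let $L\ge G$. Suppose that $D$ is twice continuously differentiable near $R$ and $D''(R)>0$. Then
\begin{equation}\label{eq:cycloid}
\rho_N\sim\left(\frac{3\pi^2}2R^2D'(R)^2D''(R)\right)^{1/3}N^{1/3}(\log N)^{2/3}.
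\end{equation}
The minimum in \eqref{eq:thm2} is attained by the cycloid
\begin{equation}\label{eq:param}
\alpha=\frac{\phi-\sin\phi}{2\pi},\quad b=z(1-\cos\phi),\quad 0\le\phi\le2\pi,\qquad z^3=\frac{R\,|D'(R)|}{12\pi^2D''(R)}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
See Section~\ref{sub:cycloid}.
\end{IEEEproof}

In the code that attains \eqref{eq:cycloid}, the block at time $\alpha N$ has length about $N^{2/3}(\log N)^{1/3}b(\alpha)/R$.

We turn to finite contact sets. A \emph{side} is a point $\alpha\in\K$ together with a direction, left or right, that points into $[0,1]$.

\begin{theorem}[Isolated contacts]\label{thm:isolated}
Assume (A1) and (A2), and let $\K$ be finite. On each side $j$, let $r_j$ be the slope of $\Gamma$, and suppose that $\Geff$ has a one-sided derivative $\tilde r_j\in[0,\infty]$ different from $r_j$. Put $Q_j=\max\{r_j/\tilde r_j,\tilde r_j/r_j\}\in(1,\infty]$. Let $\zeta_j=0$ if the contact point is a vertex and $\zeta_j=\frac12$ otherwise. Then
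\begin{equation}\label{eq:thm3}
\lim_{N\to\infty}\frac{\rho_N}{(\log N)^2}=\sum_j\frac{(1-\zeta_j^2)\,|D'(r_j)|}{4\log Q_j},
\end{equation}
where sides with $Q_j=\infty$ contribute zero.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sub:isolated}.
\end{IEEEproof}

Near an isolated contact, the block lengths shrink geometrically with ratio $Q_j$. If the contact is not a vertex, the encoder can carry a backlog of order $\sqrt N$ through it at bounded cost. The shrinking then stops at length $\sqrt N$, which explains $\zeta_j$.

\begin{example}[Fair bits]
For a $\mathrm{Bernoulli}(1/2)$ source with Hamming distortion and $0<R<\log2$, write $D=D(R)$ and $\mu=\log\frac{1-D}D$. Then $D'(R)=-1/\mu$ and $D''(R)=1/(\mu^3D(1-D))$. Hence (A1) holds whenever the slopes of $\Gamma$ lie in a compact subset of $(0,\log2)$. On a constant-rate link, the least bit error rate is
\[
D+(1+o(1))\left(\frac{3\pi^2R^2}{2\mu^5D(1-D)}\right)^{1/3}\left(\frac{\log N}N\right)^{2/3}.
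\]
\end{example}

\begin{example}[One hull, three orders]
Let $R$ be as in Corollary~\ref{cor:cycloid}. The following systems all have $\Gamma(\alpha)=R\alpha$, so they have the same first-order limit.
\begin{enumerate}
\item All $NR$ nats are sent at the end, and $L\ge G$. This is block coding, and $\rho_N=O(\log N)$.
\item The link has constant rate $R_1>R$, and $L(\alpha)=\min\{R_1\alpha,R\}$. Then $\Geff(\alpha)=(R-R_1(1-\alpha))^+$ and $\K=\{0,1\}$. Theorem~\ref{thm:isolated} gives $\rho_N\sim|D'(R)|(\log N)^2/(4\log(R_1/R))$.
\item The link has constant rate $R$, and $L\ge G$. Then $\rho_N$ is given by \eqref{eq:cycloid}.
\end{enumerate}
Thus any fixed amount of spare link rate reduces the redundancy from polynomial to polylogarithmic, even if the total leakage may not increase.
\end{example}

\section{Proofs}\label{sec:proofs}
\subsection{Bounds Common to the Three Theorems}\label{sub:common}
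Fix a compact interval $\mathcal J$, inside the open interval of (A1), whose interior contains the closure of the set of slopes of $\Gamma$. Let $\mathcal S=\{-D'(x):x\in\mathcal J\}\subset(0,\infty)$ and
\[
F(\sigma)=\min_{x\ge0}\{D(x)+\sigma x\}.
\]
For $\sigma$ in a neighborhood of $\mathcal S$, the minimizer is unique and equals $F'(\sigma)$, and $F''(\sigma)=-1/D''(F'(\sigma))$.

We use the classical optimality conditions for the rate-distortion function \cite[Sec.~2.5]{Berger}. There is a PMF $q_\sigma$ on $\hat{\mathcal X}$ such that the functions
\[
f_\sigma(x)=-\sigma\log\sum_yq_\sigma(y)e^{-d(x,y)/\sigma},\qquad w_\sigma(x,y)=e^{(f_\sigma(x)-d(x,y))/\sigma}
\]
satisfy
\begin{equation}\label{eq:dual}
\E f_\sigma(X)=F(\sigma),\qquad \E w_\sigma(X,y)\le1\quad\text{for all }y\in\hat{\mathcal X}.
\end{equation}
Moreover, under the joint PMF $p(x)q_\sigma(y)w_\sigma(x,y)$, the mean of $\log w_\sigma$ is $F'(\sigma)$ and the mean of $d$ is $D(F'(\sigma))$. Note that $|\log w_\sigma|\le d_{\max}/\sigma$.

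Put $\gamma(t)=N\Gamma(t/N)$ and $g(t)=N\Geff(t/N)$. A \emph{contact time} is an integer $\lceil\alpha N\rceil$ with $\alpha\in\K$. Given a code and an interval $I=(u,t]$, define
\begin{align*}
h_t&=-\log P(M|X^t), & Z_t&=\gamma(N)-\gamma(t)-h_t,\\
\imath(I)&=h_u-h_t, & \kappa(I)&=-\log P(M_{[t]}|X^u),\\
\delta_\sigma(I)&=\imath(I)-\sum_{v\in I}\log w_\sigma(X_v,\hat X_v), & \Delta_\sigma(I)&=\E\,\delta_\sigma(I).
\end{align*}
The variable $Z_t$ plays the role of the backlog for an arbitrary code. The variable $\imath(I)$ is the information that the whole message carries about $X_I$ given the past, and $\kappa(I)$ is the corresponding quantity for the bits sent by the end of $I$. The definitions give
\begin{align}
\sum_{v\in I}d(X_v,\hat X_v)&=\sum_{v\in I}f_\sigma(X_v)-\sigma\imath(I)+\sigma\delta_\sigma(I),\label{eq:identity}\\
Z_t-Z_u&=\imath(I)-(\gamma(t)-\gamma(u)).\label{eq:Zdiff}
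\end{align}
Averaging first over $M$ given $X^t$, and then over $X_I$, we obtain from \eqref{eq:dual}
\[
\E e^{-\delta_\sigma(I)}\le\E\sum_mP_{M|X^u}(m|X^u)\prod_{v\in I}w_\sigma(X_v,\hat x_v(m))\le1 .
\]
Consequently
\begin{equation}\label{eq:nonneg}
\Delta_\sigma(I)\ge0,\qquad \E\,\delta_\sigma(I)^-\le1.
\end{equation}
Since $\delta_\sigma$ is additive over adjacent intervals, $\Delta_\sigma(I)$ is at least the sum of $\Delta_\sigma$ over any disjoint subintervals of $I$.

Theorems~\ref{thm:curved} and~\ref{thm:linear} correspond to two choices of a scale $\omega$ and a price function $\sigma_N$. In both we write $\theta=N\log N/\omega^2$ and $\lambda=\lim\log\omega/\log N$.
\begin{itemize}
\item \emph{Case I:} $\omega=\sqrt{N\log N}$, so $\theta=1$ and $\lambda=\frac12$. We take $\sigma_N=\psi=s$.
\item \emph{Case II:} $\Gamma$ is piecewise linear and $\omega=N^{2/3}(\log N)^{1/3}$, so $\theta=\omega/N$ and $\lambda=\frac23$. We take $\sigma_N=s+\theta\psi$ with a fixed \emph{admissible} $\psi$. This means that $\psi$ is bounded, is continuous and non-decreasing on $[v,v')$ for consecutive vertices $v,v'$, and is constant on each component of $[0,1]\setminus\K$.
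\end{itemize}
In both cases $\sigma_N$ is non-decreasing with values in $\mathcal S$ for large $N$. In Case II this holds because $s$ jumps up at each interior vertex.

\textbf{Converse}: We state three steps and then prove them. The code is an optimal one.
\begin{enumerate}
\item\label{st:budget} This step expresses the redundancy through backlogs and losses. If $u\le t$ and $G(t/N)\ge c_0$, then
\begin{equation}\label{eq:kappa}
\kappa((u,t])=g(t)-\gamma(u)-Z_u-\xi,\qquad\text{where }\Pr\{\xi>x\}\le2e^{-x}.
\end{equation}
Also, $\E Z_0\ge-C$. Let $0=e_0<\dots<e_n=N$ be contact times, let $I_k=(e_{k-1},e_k]$, and let $\sigma_1\le\dots\le\sigma_n=\sigma_{n+1}$ lie in $\mathcal S$. Set $\bar\sigma(\alpha)=\sigma_k$ for $\alpha N\in I_k$. Then
\begin{equation}\label{eq:master}
\rho_N\ge\sum_{k=1}^nU_k+\sigma_1\E Z_0-\Lambda-C,
\end{equation}
where
\[
U_k=(\sigma_{k+1}-\sigma_k)\E Z_{e_k}^++\sigma_k\Delta_{\sigma_k}(I_k),\qquad
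\Lambda=N\int_0^1\big[D(r)+\bar\sigma r-F(\bar\sigma)\big]\ud\alpha .
\]

\item\label{st:window} This step shows that a small backlog forces a large loss. Consider, along a sequence of values of $N$, windows $I=(e-T,e]$ with $T\to\infty$ and prices $\sigma\in\mathcal S$ with $F'(\sigma)\to r_*$. Suppose that $\Delta_\sigma(I)=O(\log T)$, that $\E Z_e^+/T\to\beta<\infty$, and that
\begin{equation}\label{eq:local}
0<g(t)=\gamma(e)-r_*(e-t)+o(T)\quad\text{uniformly for }t\in I.
\end{equation}
Then $\beta>0$ and
\begin{equation}\label{eq:window}
\liminf\frac{\Delta_\sigma(I)}{\log T}\ge\frac12\left(\frac{r_*}\beta-1\right).
\end{equation}

\item\label{st:sum} This step adds up the windows. In Case I or II, fix $A>1$ and a finite set $\V\subset\K$ that contains $0$ and $1$. Put $T=\lceil A\omega\rceil$. Let $e_k$ be the first contact time after $e_{k-1}$ that either is at least $e_{k-1}+T$ or equals $\lceil vN\rceil$ for some $v\in\V$. Give $I_k$ the price $\sigma_N((e_k-1)/N)$. Then
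\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\frac{\omega}{N\log N}(\rho_N+\Lambda)\ge\int_\K\sqrt{2\lambda rs\psi'}\ud\alpha-\frac{\max\mathcal S}A.
\end{equation}
\end{enumerate}

\emph{\bf Proof of Step \ref{st:budget})}:
We have $h_u-\kappa((u,t])=-\log P(M|X^u,M_{[t]})$. Given $M_{[t]}$, the message has at most $2^{n_N-n_t}\le2e^{\gamma(N)-g(t)}$ values. Hence $\xi:=h_u-\kappa((u,t])-\gamma(N)+g(t)$ has the stated tail, and \eqref{eq:kappa} follows.

At a contact time $t>0$ we have $G(t/N)>c_0$ and $\gamma(t)-g(t)\le C$. Taking $u=t$ in \eqref{eq:kappa}, where $\kappa=0$, gives $\E Z_t^-\le C$. The same holds at $t=0$ if $c_0=0$. For general $c_0$, we use $H(M_{[t]})=I(X^t;M_{[t]})$ to write
\[
H(M)\le NL(t/N)+N\big(G(1)-G(t/N)\big)+\log2 .
\]
Minimizing over $t$ and using (A2) gives $H(M)\le\gamma(N)+C$, that is, $\E Z_0\ge-C$.

Now take expectations in \eqref{eq:identity} on each $I_k$, substitute \eqref{eq:Zdiff}, and sum by parts using $Z_N=0$. The result is
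\[
\rho_N=-\Lambda+\sigma_1\E Z_0+\sum_k(\sigma_{k+1}-\sigma_k)\E Z_{e_k}+\sum_k\sigma_k\Delta_{\sigma_k}(I_k).
\]
Replacing each $Z_{e_k}$ by $Z_{e_k}^+$ changes this by at most $C(\sigma_n-\sigma_1)$, which proves \eqref{eq:master}.

\emph{\bf Proof of Step \ref{st:window})}:
Let $(u,t]$ be a deterministic subinterval of $I$. Lemma~\ref{lem:track} gives $\imath((u,e])=r_*(e-u)+o_P(T)$. By \eqref{eq:kappa}, \eqref{eq:Zdiff} and \eqref{eq:local},
\begin{equation}\label{eq:fresh}
\kappa((u,t])=g(t)-\gamma(e)+\imath((u,e])-Z_e-\xi\ge r_*(t-u)-Z_e-o_P(T).
\end{equation}
Fix $\eps\in(0,\frac12)$. For each positive integer $m\le r_*/\eps$, split $I$ into $m$ parts whose lengths differ by at most one. This gives a bounded number of deterministic intervals. With probability tending to one, each of these intervals $I'$ has the following two properties:
\begin{itemize}
\item $\kappa(I')\ge r_*T/m-Z_e-\eps T/2$, by \eqref{eq:fresh};
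\item if $\kappa(I')\ge\eps T/2$, then $\delta_\sigma(I')\ge(\frac12-\eps)\log T$, by Lemma~\ref{lem:commit}.
\end{itemize}
Let $m_*=\lfloor r_*T/(Z_e^++\eps T)\rfloor\le r_*/\eps$. On this event, if $m_*\ge1$, all parts of the split into $m_*$ parts have $\kappa\ge\eps T/2$, and so $\delta_\sigma(I)\ge m_*(\frac12-\eps)\log T$. In all other cases we use $\delta_\sigma(I)\ge-\delta_\sigma(I)^-$. By \eqref{eq:nonneg},
\[
\Delta_\sigma(I)\ge(\tfrac12-\eps)\big(\E m_*-o(1)\big)\log T-1 .
\]
Jensen's inequality gives $\E m_*\ge r_*/(\beta+\eps)-1-o(1)$. Letting $\eps\to0$ excludes $\beta=0$ and proves \eqref{eq:window}.

\emph{\bf Proof of Step \ref{st:sum})}:
Define $u_N(\alpha)=\omega U_k/(|I_k|\log N)\ge0$ for $\alpha N\in I_k$. Then $\sum_kU_k=(N\log N/\omega)\int_0^1u_N\ud\alpha$. By \eqref{eq:master} and Fatou's lemma, it suffices to prove that, for almost every $\alpha\in\K$,
\begin{equation}\label{eq:pointwise}
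\liminf_Nu_N(\alpha)\ge\sqrt{2\lambda rs\psi'}-s/A,
\end{equation}
where the functions on the right are evaluated at $\alpha$. We may assume that $\alpha\notin\V$ is a Lebesgue density point of $\K$, that $r$ is continuous at $\alpha$, and that $\psi'(\alpha)$ exists and is positive.

By density, every point within $O(T)$ of $\alpha N$ has a contact time within $o(T)$ on each side of it. Let $I_k$ contain $\alpha N$. All contact times strictly inside $I_k$ are smaller than $e_{k-1}+T$, so $e_{k-1}\ge\alpha N-T-o(T)$. It follows that $I_k$ and $I_{k+1}$ both have length $T+o(T)$. Since $g$ is monotone, it also follows that $\gamma-g=o(T)$ on $I_k$. Thus \eqref{eq:local} holds on $I_k$ with $r_*=r(\alpha)$. Differentiability of $\psi$ at $\alpha$ gives
\[
\sigma_k\to s(\alpha),\qquad\sigma_{k+1}-\sigma_k=\theta\,(\psi'(\alpha)+o(1))\,T/N .
\]
Suppose that the lower limit in \eqref{eq:pointwise} is finite, and pass to a subsequence that attains it. Then $\Delta_{\sigma_k}(I_k)=O(\log N)$ and $\E Z_{e_k}^+=O(T)$. Along a further subsequence, $\E Z^+_{e_k}/T\to\beta$. Step~\ref{st:window} now gives
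\[
\lim u_N(\alpha)\ge A\psi'\beta+\frac{\lambda s}{2A}\left(\frac r\beta-1\right)\ge\sqrt{2\lambda rs\psi'}-\frac{\lambda s}{2A},
\]
by the inequality of arithmetic and geometric means. This proves \eqref{eq:pointwise}.

We record two properties of these windows for later use. By the choice of $e_k$,
\begin{equation}\label{eq:gaps}
(e_{k-1},e_k-1]\cap N\V=\emptyset,\qquad[e_{k-1}+T,e_k-1]\cap N\K=\emptyset .
\end{equation}

\textbf{Achievability}:
Let $B\colon[0,N]\to[1,\infty)$ be a planned backlog, with Lipschitz constant $o(1)$ and $B(N)=o(N)$. Put $\bar\gamma=\gamma+B$. For large $N$, the slopes of $\bar\gamma$ lie in $\mathcal J$. Starting from $t_0=0$, let $t_j$ be the first integer $t\in(t_{j-1},N]$ with $g(t)>\bar\gamma(t_{j-1})$, or $N$ if there is none. Block $j$ is $(t_{j-1},t_j]$. It has length $\ell_j$, rate $R_j=(\bar\gamma(t_j)-\bar\gamma(t_{j-1}))/\ell_j$ and price $s_j=-D'(R_j)$. Every block except possibly the last satisfies
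\begin{equation}\label{eq:greedy}
\gamma(t_j)-\gamma(t_{j-1})>B(t_{j-1})+\gamma(t_j)-g(t_j).
\end{equation}
Let $\K_\eps$ be the closed $\eps$-neighborhood of $\K$ in $[0,1]$. There are two further steps.
\begin{enumerate}
\setcounter{enumi}{3}
\item\label{st:code} For every fixed $\eps>0$, all but $O(1)$ blocks lie in $N\K_\eps$. Moreover,
\begin{equation}\label{eq:upper}
\rho_N\le\int_0^N\big[D(\bar\gamma')-D(\gamma')\big]\ud t+W+C\big(B(N)+\log N\big),
\end{equation}
where $W=\sum_j\big(\frac{s_j}2\log\ell_j+C\log\log N\big)$.
\item\label{st:count} In Case I or II, suppose that $B(t)\ge\omega b(t/N)$ for a fixed $b\ge0$ with $\int_{\K_\eps}b^{-1}\ud\alpha<\infty$. Then
\begin{equation}\label{eq:count}
\limsup_{N\to\infty}\frac{\omega W}{N\log N}\le\frac\lambda2\int_{\K_\eps}\frac{rs}b\ud\alpha .
\end{equation}
\end{enumerate}

\emph{\bf Proof of Step \ref{st:code})}:
Consider a block, other than the last, that does not lie in $N\K_\eps$. Either its length is at least $\eps N/2$, or $t_j/N$ is at distance at least $\eps/2$ from $\K$. In the second case $\gamma(t_j)-g(t_j)\ge cN$, and \eqref{eq:greedy} again gives a length of order $N$. So there are $O(1)$ such blocks.

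Let $N'$ be the largest integer with $\bar\gamma(N')\le\gamma(N)-3\log2$. Then $N-N'\le CB(N)$. Truncate the blocks at $N'$, and reproduce the remaining symbols by a fixed letter. Put
\[
k_0=\lceil Nc_0/\log2\rceil,\qquad k(t)=k_0+\lceil\bar\gamma(t)/\log2\rceil ,
\]
so that $k(N')\le n_N$. Encode block $j$ with the code of Lemma~\ref{lem:block}, and write its index in bit positions $k(t_{j-1})+1,\dots,k(t_j)$. These positions allow at least $e^{\ell_jR_j}/2$ codewords. All other bits are zero.

For $t<t_j$ we have $g(t)\le\bar\gamma(t_{j-1})$, and hence $n_t\le k(t_{j-1})$. So no bit of block $j$ is due before time $t_j$, and the code is sequential. The first $k_0$ bits are constant, so
\[
I(X^t;M_{[t]})\le(n_t-k_0)^+\log2\le g(t)\le NL(t/N).
\]
Finally, $\ell_jD(R_j)\le\int_{t_{j-1}}^{t_j}D(\bar\gamma')\ud t$ by convexity. The truncated block has excess distortion $O(\log N)$, and the uncoded symbols cost at most $CB(N)$. Summing the bounds of Lemma~\ref{lem:block} proves \eqref{eq:upper}.

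\emph{\bf Proof of Step \ref{st:count})}:
Consider a block other than the last. By \eqref{eq:greedy}, $\gamma$ rises by $B(t_{j-1})$ on an initial part of the block. This part has length at most $CB(t_{j-1})$, so $B\le(1+o(1))B(t_{j-1})$ on it. Therefore $\int_{t_{j-1}}^{t_j}\gamma'/B\ud t\ge1-o(1)$, uniformly in $j$.

The price $s_j$ exceeds the infimum of $s(t/N)$ on the block by at most its oscillation there plus $o(1)$. The oscillations have a bounded sum. Together with the first claim of Step~\ref{st:code}, this gives
\[
\sum_js_j\le(1+o(1))\frac N\omega\int_{\K_\eps}\frac{rs}b\ud\alpha+O(1).
\]
In particular there are $O(N/\omega)$ blocks. At most $N/(\omega\log N)$ of them are longer than $\omega\log N$, and these contribute $O(N/\omega)$ to $W$. The others have $\log\ell_j\le(\lambda+o(1))\log N$. This proves \eqref{eq:count}.

\subsection{Proof of Theorem \ref{thm:curved}}\label{sub:curved}
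We use Case I, in which $N\log N/\omega=\omega$.

\textbf{Converse}:
Fix $\eta>0$. Let $v_0=0$ and $v_j=\inf\{\alpha:s(\alpha)>s(v_{j-1})+\eta\}$, stopping with $v_j=1$ when this set is empty. Because $s$ is right-continuous, monotone and bounded, this defines a finite set $\V$. It is contained in $\K$, since $s$ is locally constant off $\K$. The oscillation of $s$ on each $[v_{j-1},v_j)$ is at most $\eta$.

Apply Step~\ref{st:sum} with this $\V$. By Taylor's theorem, the integrand of $\Lambda$ is at most $C(\bar\sigma-s)^2$. By \eqref{eq:gaps}, we have $|\sigma_k-s(t/N)|\le\eta$ for $t\in[e_{k-1},e_k-1]$, and the difference is zero for $t\in[e_{k-1}+T,e_k-1]$. So $I_k$ contributes to $\Lambda$ at most $C(T\eta+1)$ times the oscillation of $s(t/N)$ on $[e_{k-1},e_k)$. Summing gives $\Lambda\le C(A\eta\omega+1)$, with $C$ independent of $A$ and $\eta$.

In \eqref{eq:lower}, let $\eta\to0$ and then $A\to\infty$. Since $s'=0$ off $\K$, we obtain $\liminf\rho_N/\omega\ge\int_0^1\sqrt{rss'}\ud\alpha$.

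\textbf{Achievability}:
Take $B(t)=\omega b(t/N)$, where $b$ is positive and continuously differentiable on $[0,1]$. The integral in \eqref{eq:upper} equals $-\omega\int_0^1sb'\ud\alpha+O(\log N)$. Integration by parts and \eqref{eq:count} give
\begin{equation}\label{eq:nu}
\limsup\frac{\rho_N}\omega\le\int b\ud\nu+\int_0^1\frac{rs}{4b}\ud\alpha .
\end{equation}
Here $\nu$ is the Stieltjes measure of $s$ on $(0,1)$ plus atoms at $0$ and $1$. It is finite, it does not depend on $b$, and its absolutely continuous part has density $s'$.

For $\eta\in(0,1)$, let $b_\eta$ equal $\eta$ on a Lebesgue null set that carries the singular part of $\nu$. Elsewhere let it be $\sqrt{rs/(4s')}$, clipped to $[\eta,1/\eta]$. At $b_\eta$, the right side of \eqref{eq:nu} is at most $\int_0^1\sqrt{rss'}\ud\alpha+C\eta$. Approximate $b_\eta$ in $L^1(\nu+\mathrm d\alpha)$ by smooth functions with values in $[\eta,1/\eta]$, and then let $\eta\to0$. This proves \eqref{eq:thm1}.\hfill$\blacksquare$

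\subsection{Proof of Theorem \ref{thm:linear}}\label{sub:linear}
We use Case II, in which $N\log N/\omega=N\theta^2=N^{1/3}(\log N)^{2/3}$. The stated properties of $\Phi$ are in Lemma~\ref{lem:var}.

\textbf{Converse}:
Apply Step~\ref{st:sum} with $\V$ the set of vertices and $\psi$ admissible. Let $\bar\psi(\alpha)=\psi((e_k-1)/N)$ for $\alpha N\in I_k$. By the first part of \eqref{eq:gaps}, $\bar\sigma-s=\theta\bar\psi$ outside a set of measure $O(1/N)$. By the second part, $\bar\psi(\alpha)$ is a value of $\psi$ at a point within $T/N$ of $\alpha$. Hence $\bar\psi\to\psi$ boundedly and almost everywhere. Taylor's theorem gives
\[
\Lambda=N\theta^2\left(\int_0^1\frac{\psi^2}{2D''(r)}\ud\alpha+o(1)\right).
\]
Letting $A\to\infty$ in \eqref{eq:lower}, we obtain
\begin{equation}\label{eq:Psi}
\liminf\frac{\rho_N}{N\theta^2}\ge\Psi(\psi):=2\int_\K\sqrt{\frac{rs\psi'}3}\ud\alpha-\int_0^1\frac{\psi^2}{2D''(r)}\ud\alpha .
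\end{equation}
By Lemma~\ref{lem:var}, $\sup_\psi\Psi(\psi)\ge\Phi(\K)$.

\textbf{Achievability}:
Let $b$ be the minimizer for $\Phi(\K_\eps)$ given by Lemma~\ref{lem:var}, and take
\[
B(t)=\max\{\omega b(t/N),(\log N)^2\}.
\]
Since $(b')^2\le C/b$, we have $|B'|\le C\theta\sqrt\omega/\log N=C/\sqrt{\log N}$. So Steps~\ref{st:code} and~\ref{st:count} apply.

The function $B$ equals $(\log N)^2$ at every vertex. Hence, when $D(\bar\gamma')$ is expanded around $\gamma'$, the linear term integrates to zero on each piece. The integral in \eqref{eq:upper} is therefore at most $(1+o(1))N\theta^2\int_0^1\frac12D''(r)(b')^2\ud\alpha$. Adding \eqref{eq:count} gives $\limsup\rho_N/(N\theta^2)\le\Phi(\K_\eps)$. By Lemma~\ref{lem:var}, this tends to $\Phi(\K)$ as $\eps\to0$.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:cycloid}}\label{sub:cycloid}
Here $c_0=0$ and $\K=[0,1]$. Put $a_1=D''(R)$ and $a_2=R|D'(R)|/3$, so that $z^3=a_2/(4\pi^2a_1)$. By \eqref{eq:EL} below, there is a minimizer that is positive on $(0,1)$ and solves $a_1b''=-a_2/b^2$. The curve \eqref{eq:param} has $b'=2\pi z\cot(\phi/2)$ and $b''=-4\pi^2z^3/b^2$, so it solves this equation.

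A solution is determined by the position and height of its maximum. Hence every solution with an interior maximum is a translate of $k^{2/3}b(\alpha/k)$ for some $k>0$, where $b$ is the curve \eqref{eq:param}. Only \eqref{eq:param} itself vanishes at both $0$ and $1$. Direct integration gives $\int_0^1(b')^2\ud\alpha=4\pi^2z^2$ and $\int_0^1b^{-1}\ud\alpha=1/z$. Thus
\[
\Phi([0,1])=2\pi^2a_1z^2+\frac{a_2}z=\left(\frac{27\pi^2}2a_1a_2^2\right)^{1/3},
\]
which is the constant in \eqref{eq:cycloid}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:isolated}}\label{sub:isolated}
Since $\K$ is finite, $\Gamma$ is piecewise linear. When we treat a single side, at a point $\alpha$, we drop its index and write $r,\tilde r,Q,\zeta$.

\textbf{Converse}:
We may pass to a subsequence on which $\rho_N=O((\log N)^2)$, since otherwise there is nothing to prove. In Step~\ref{st:budget}, let the $e_k$ be the times $\lceil vN\rceil$ for the vertices $v$, and let $\sigma_k$ be the value of $s$ on the $k$th piece. Then $\Lambda=O(1)$, and \eqref{eq:master} gives
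\begin{equation}\label{eq:pieces}
\rho_N\ge\sum_k\sigma_k\Delta_{\sigma_k}(I_k)-C .
\end{equation}
It also shows that $\Delta_{\sigma_k}(I_k)$ and $\E Z_{e_k}^+$ are $O((\log N)^2)$ for $k\ge1$; recall that $Z_N=0$. If $c_0=0$, the same bound holds for $\E Z_0^+$, because then $\E Z_0^-\le C$. If $c_0>0$, then $\Geff$ vanishes near $0$, so the side at $0$ has $Q=\infty$ and is not needed.

Consider a side with $Q<\infty$ in the $k$th piece. If $u\in I_k$ and $e$ is an endpoint of $I_k$, then \eqref{eq:Zdiff} and Lemma~\ref{lem:track} give
\[
\E|Z_u-Z_e|\le C\big(\sqrt{|u-e|}\,\log N+(\log N)^2\big).
\]
Take $e=\lceil\alpha N\rceil$ if $\alpha$ is a vertex, and $e=e_k$ otherwise. For fixed small $\eps>0$, it follows that $\E Z_u^+=o(|u-\alpha N|)$, uniformly over those $u$ on this side with $N^{\zeta+\eps}/2\le|u-\alpha N|\le2N^{1-\eps}$.

Fix $\bar Q>Q$. On this side, mark the integers nearest to the points at distances $x_i=N^{\zeta+\eps}\bar Q^i\le N^{1-\eps}$ from $\alpha N$, for $i\ge0$. Let $(u,t]$ lie between the marks at $x_i$ and $x_{i+1}$. Then
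\[
g(t)-\gamma(u)=\begin{cases}(\tilde r\bar Q-r+o(1))\,x_i&\text{on a right side},\\(r\bar Q-\tilde r+o(1))\,x_i&\text{on a left side}.\end{cases}
\]
Both expressions are at least $cx_i$; in particular $g(t)>0$. By \eqref{eq:kappa} and Markov's inequality, $\kappa((u,t])\ge c(t-u)$ with probability tending to one, uniformly in $i$. Lemma~\ref{lem:commit} and \eqref{eq:nonneg} then give $\Delta_{\sigma_k}((u,t])\ge(\frac12-o(1))\log x_i$. The sum over $i$ is at least
\[
\frac{(1-\eps)^2-(\zeta+\eps)^2-o(1)}{4\log\bar Q}\,(\log N)^2 .
\]
The intervals from all sides are disjoint for large $N$. Substitute in \eqref{eq:pieces}, and let $\eps\to0$ and $\bar Q\downarrow Q$ on each side.

\textbf{Achievability}:
Take $B(t)=1+\operatorname{dist}(t,N\V)/\sqrt N$, where $\V$ is the set of vertices. The linear term again integrates to zero on each piece, so the integral in \eqref{eq:upper} is $O(1)$.

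On each side fix $\bar Q\in(1,Q)$. Choose $\eps$ smaller than half of every gap in $\K$, and so small that, for $0<x\le\eps$,
\[
\Geff(\alpha+x)\le\Gamma(\alpha)+rx/\bar Q\ \text{ on a right side},\qquad
\Geff(\alpha-x)\le\Gamma(\alpha)-\bar Qrx\ \text{ on a left side}.
\]
By Step~\ref{st:code}, all but $O(1)$ blocks lie on one side of a point of $N\K$, within distance $\eps N$ of it. The exceptional blocks and the last block contribute $O(\log N)$ to $W$.

For any other block, $g(t_j)>\gamma(t_{j-1})$ shows that its far end is more than $\bar Q$ times as distant from $\alpha N$ as its near end. By \eqref{eq:greedy}, its length is at least $cN^\zeta$. List the blocks on this side from the farthest to the nearest, starting with $i=0$. The $i$th has length at most $N\bar Q^{-i}$, so there are at most $(1-\zeta)\log N/\log\bar Q+O(1)$ of them. Therefore, on this side,
\[
\sum\log\ell_j\le\frac{1-\zeta^2}{2\log\bar Q}(\log N)^2+O(\log N).
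\]
These blocks have price $|D'(r)|+o(1)$. There are $O(\log N)$ blocks in all, so the $\log\log N$ terms in $W$ are negligible. Letting $\bar Q\uparrow Q$ proves \eqref{eq:thm3}.\hfill$\blacksquare$

\section{Useful Lemmas}\label{sec:lemmas}
The first lemma is the weak form of Talagrand's inequality that we need. It is implied, up to constants, by the dimension-free bound in \cite{Marsh}, which uses the same reduction to the resampling semigroup. The time average in our proof follows \cite{Tal} and \cite[Lemma 4]{Chen}. To pass to a fixed time we use semi-log-convexity in the noise parameter; semi-log-convexity in the space variable is used in \cite{EL,Leh}.

\begin{lemma}[Weak-type bound]\label{lem:weak}
Let $0<\vartheta<1$. Let $\varphi\colon\mathcal X^\ell\to(0,\infty)$ be a convex combination of products $\prod_{v=1}^\ell\varphi_v(x_v)$ whose factors satisfy $\varphi_v\ge\vartheta$ and $\E\varphi_v(X)\le1$. Then, for $y\ge16$,
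\[
\Pr\{\varphi(X^\ell)\ge y\}\le\frac{C\sqrt\ell}{y\log y},
\]
where $C$ depends only on $p$ and $\vartheta$.
\end{lemma}
\begin{IEEEproof}
Let $\mathsf T_\tau$ be the Markov operator that resamples each coordinate from $p$, independently, with probability $1-e^{-\tau}$. Choose $\tau_0$ with $1-e^{-\tau_0}=\vartheta$. Each factor $\varphi_v$ is the image under $\mathsf T_{\tau_0}$ of $(\varphi_v-\vartheta\E\varphi_v)/(1-\vartheta)$, which is non-negative and has the same mean. Hence $\varphi=\mathsf T_{\tau_0}f$ for some $f\ge0$ with $\E f\le1$. In this proof we write $f_\tau=\mathsf T_\tau f$, and $z=y/4$.

The Dirichlet form of the semigroup is
\[
\mathcal E(a,a')=\tfrac12\sum_v\E\big[(a(X^\ell)-a(X^{(v)}))(a'(X^\ell)-a'(X^{(v)}))\big],
\]
where $X^{(v)}$ is $X^\ell$ with coordinate $v$ resampled. The logarithmic Sobolev inequality for product measures \cite{DSC} states that $\E[a^2\log(a^2/\E a^2)]\le C\mathcal E(a,a)$, with $C$ depending only on $p$.

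Let $\chi(x)=\min\{1,(x/z-1)^+\}$ and $\Xi(x)=\int_0^x\chi$, so that $0\le\Xi(x)\le x$. The function $a=\chi(f_\tau)$ is supported on a set of probability at most $1/z$. By Jensen's inequality, the left side of the logarithmic Sobolev inequality is at least $\E a^2\cdot\log z$. Since $\chi$ is non-decreasing and $(1/z)$-Lipschitz,
\[
\Pr\{f_\tau\ge2z\}\log z\le C\mathcal E(a,a)\le\frac Cz\mathcal E(f_\tau,a)=-\frac Cz\frac{\mathrm d}{\mathrm d\tau}\E\,\Xi(f_\tau).
\]
Integration gives
\begin{equation}\label{eq:average}
\int_0^\infty\Pr\{f_\tau\ge2z\}\ud\tau\le\frac C{z\log z}.
\end{equation}

Now parametrize time by $\tau(u)=\log(1+e^u)$. Let $\E_Sf$ denote the average of $f$ over the coordinates in $S$. Then
\[
f_{\tau(u)}=(1+e^u)^{-\ell}\sum_{S\subset\{1,\dots,\ell\}}e^{u|S|}\,\E_Sf .
\]
The sum is log-convex in $u$, and the second derivative of $\log(1+e^u)$ is at most $1/4$. Hence, pointwise, $f_{\tau(u+h)}f_{\tau(u-h)}\ge e^{-\ell h^2/4}f_{\tau(u)}^2$. Let $\tau(u_0)=\tau_0$. For $0\le h\le\ell^{-1/2}$, it follows that
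\[
\Pr\{\varphi\ge4z\}\le\Pr\{f_{\tau(u_0+h)}\ge2z\}+\Pr\{f_{\tau(u_0-h)}\ge2z\}.
\]
Integrate over $h$ and apply \eqref{eq:average}, noting that $\tau'(u)$ is bounded below on $[u_0-1,u_0+1]$.
\end{IEEEproof}

The next lemma is the key to the converses. It places no restriction on the decoder or on the bits sent after the interval.

\begin{lemma}[Cost of sending fresh information]\label{lem:commit}
For every $\eps\in(0,1)$ there is a constant $C_\eps$ such that every code, every $\sigma\in\mathcal S$ and every interval $I$ of length $\ell\ge1$ satisfy
\[
\Pr\big\{\kappa(I)\ge\eps\ell,\ \delta_\sigma(I)\le(\tfrac12-\eps)\log\ell\big\}\le C_\eps\ell^{-\eps/2}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\ell$ is large. Let $I=(u,t]$ and $Y=(X^u,M_{[t]})$. Then $Y$ is a function of $X^t$, and $\kappa=\kappa(I)$ is a function of $Y$. Given $Y$, the law of $X_I$ is the product law conditioned on a set of probability $e^{-\kappa}$. Define
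\[
\varphi_Y(x_I)=\sum_mP_{M|Y}(m|Y)\prod_{v\in I}w_\sigma(x_v,\hat x_v(m)).
\]
Since $P(M|X^u)=e^{-\kappa}P(M|Y)$, we have
\[
\delta_\sigma(I)=\big[\kappa-\log\varphi_Y(X_I)\big]+\delta',\qquad
\delta'=\log\frac{P(M|X^t)\,\varphi_Y(X_I)}{P(M|Y)\prod_{v\in I}w_\sigma(X_v,\hat X_v)} .
\]
The definition of $\varphi_Y$ gives $\E[e^{-\delta'}|X^t]\le1$. So $\Pr\{\delta'\le-\frac\eps2\log\ell\}\le\ell^{-\eps/2}$.

By \eqref{eq:dual}, Lemma~\ref{lem:weak} applies to $\varphi_Y$ for each value of $Y$, with $\vartheta=e^{-d_{\max}/\min\mathcal S}$. Put $x=\frac{1-\eps}2\log\ell$. On the event $\kappa\ge\eps\ell$,
\[
\Pr\{\kappa-\log\varphi_Y(X_I)\le x\mid Y\}\le e^\kappa\frac{C\sqrt\ell}{e^{\kappa-x}(\kappa-x)}\le C_\eps\ell^{-\eps/2}.
\]
A union bound completes the proof.
\end{IEEEproof}

\begin{lemma}[A small loss fixes the rate]\label{lem:track}
For every code, every $\sigma\in\mathcal S$ and every interval $I$ of length $\ell\ge1$, with $\Delta=\Delta_\sigma(I)$,
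\[
\E\,|\imath(I)-\ell F'(\sigma)|\le C\big(\sqrt{\ell(1+\Delta)}+\Delta\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $R=F'(\sigma)$ and $\sigma'=\sigma\pm\eta$, where $0<\eta\le\eta_0$ and $\eta_0$ is a small constant. We first compare $f_{\sigma'}$ with $f_\sigma$. Under the joint PMF $pq_\sigma w_\sigma$, the bounded variable $V=\log(w_{\sigma'}/w_\sigma)$ satisfies $\E e^V\le1$ by \eqref{eq:dual}, and
\[
-\E V=\frac{D(R)+\sigma'R-F(\sigma')}{\sigma'}=O(\eta^2).
\]
Hence $\E V^2\le C\E[e^V-1-V]=O(\eta^2)$. Since $\sigma'V=f_{\sigma'}-f_\sigma+O(\eta)$, the variable $f_{\sigma'}(X)-f_\sigma(X)$ has variance $O(\eta^2)$. Its mean is $F(\sigma')-F(\sigma)=\pm\eta R+O(\eta^2)$.

Subtracting \eqref{eq:identity} at $\sigma$ from \eqref{eq:identity} at $\sigma'$ gives
\[
\pm\eta\,(\imath(I)-\ell R)=\sigma'\delta_{\sigma'}(I)-\sigma\delta_\sigma(I)+\sum_{v\in I}\big(f_{\sigma'}(X_v)-f_\sigma(X_v)\mp\eta R\big).
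\]
By \eqref{eq:nonneg}, $\E\delta_{\sigma'}(I)^-\le1$ and $\E\delta_\sigma(I)^+\le1+\Delta$. So the negative part of the right side has mean at most $C(1+\Delta+\eta^2\ell+\eta\sqrt\ell)$. Use both signs, divide by $\eta$, and take $\eta=\min\{\eta_0,\sqrt{(1+\Delta)/\ell}\}$.
\end{IEEEproof}

The following bound is classical \cite{Pilc,ZYW,YZ}. We include the argument because we need it uniformly in the rate and without further assumptions on the test channel.

\begin{lemma}[Block codes]\label{lem:block}
For every $R\in\mathcal J$, every $\ell\ge1$ and every integer $K\ge e^{\ell R}/2$, there is a block code of length $\ell$ with at most $K$ codewords whose total expected distortion is at most
\[
\ell D(R)+\tfrac12|D'(R)|\log\ell+C\log\log(\ell+2).
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\ell$ is large. Put $\sigma=-D'(R)$, $\beta_0=1/\sigma$ and $q=q_\sigma$. Let $q^\beta(y|x)$ be the channel proportional to $q(y)e^{-\beta d(x,y)}$. Let $m_\beta(\pi)$, $v_\beta(\pi)$ and $k_\beta(\pi)$ be the conditional mean of $d$, the conditional variance of $d$, and the divergence of $q^\beta(\cdot|x)$ from $q$, each averaged over $x\sim\pi$. Differentiation gives
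\[
\partial_\beta m_\beta=-v_\beta,\qquad\partial_\beta k_\beta=\beta v_\beta,\qquad|\partial_\beta v_\beta|\le d_{\max}v_\beta .
\]
Thus $R=k_{\beta_0}(p)=\int_0^{\beta_0}\beta v_\beta(p)\ud\beta\le Cv_{\beta_0}(p)$. It follows that $v_\beta(\pi)\ge c$ in a neighborhood of $(\beta_0,p)$, with $c$ and the size of the neighborhood independent of $R$.

Let $R'=R-(\frac12\log\ell+2\log\log\ell)/\ell$. For $\pi$ in a fixed small neighborhood of $p$, there is $\beta$ with $k_\beta(\pi)=R'$ and $|\beta-\beta_0|\le C(\|\pi-p\|+R-R')$. The derivative of $m_\beta+\sigma k_\beta$ is $(\sigma\beta-1)v_\beta$, and its value at $\beta_0$ is zero. Also $m_{\beta_0}(\pi)+\sigma k_{\beta_0}(\pi)=\sum_x\pi(x)f_\sigma(x)$. Therefore
\begin{equation}\label{eq:type}
m_\beta(\pi)\le\sum_x\pi(x)f_\sigma(x)-\sigma R'+C\big(\|\pi-p\|^2+(R-R')^2\big).
\end{equation}

Fix a source block of type $\pi$. By the Berry--Esseen theorem, for a large constant $C_1$, the product channel $q^\beta$ gives a total distortion in $[\ell m_\beta(\pi),\ell m_\beta(\pi)+C_1]$ with probability at least $c/\sqrt\ell$. On this event, the likelihood ratio of the product of $q$ to the product of $q^\beta$ is at least $e^{-\ell R'}$. So a codeword drawn IID from $q$ has distortion at most $\ell m_\beta(\pi)+C_1$ with probability at least $ce^{-\ell R}(\log\ell)^2$. The probability that $K$ independent codewords all fail is at most $e^{-c(\log\ell)^2}$.

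The type of $X^\ell$ leaves the neighborhood of $p$ with exponentially small probability. It has mean $p$, and $\E\|\pi-p\|^2\le C/\ell$. Averaging \eqref{eq:type} shows that the random code has total expected distortion at most
\[
\ell F(\sigma)-\sigma\ell R'+C=\ell D(R)+\sigma\ell(R-R')+C .
\]
Some codebook does at least as well.
\end{IEEEproof}

\begin{lemma}[The variational problem]\label{lem:var}
Let $\Gamma$ be piecewise linear. For a closed set $\mathcal A\subset[0,1]$, define $\Phi(\mathcal A)$ by \eqref{eq:thm2} with $\mathcal A$ in place of $\K$.
\begin{enumerate}
\item $\Phi(\mathcal A)$ is finite and is attained by a function with $(b')^2\le C/b$ almost everywhere. It is positive if and only if $\mathcal A$ has positive measure.
\item $\Phi(\K_\eps)\to\Phi(\K)$ as $\eps\to0$.
\item The supremum of $\Psi(\psi)$ in \eqref{eq:Psi} over admissible $\psi$ is at least $\Phi(\K)$.
\end{enumerate}
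\end{lemma}
\begin{IEEEproof}
The problem separates over the linear pieces of $\Gamma$, so consider one piece. On it, $a_1=D''(r)$ and $a_2=rs/3$ are positive constants. Let $b_0$ be the distance to the nearer endpoint, raised to the power $2/3$. Both $(b_0')^2$ and $1/b_0$ are integrable, so $\Phi$ is finite.

\emph{Proof of 1)}:
If $\mathcal A$ has measure zero in the piece, take $b=0$. Otherwise, a minimizing sequence is bounded in the Sobolev space $H^1_0$. A subsequence converges weakly and uniformly, and the limit is a minimizer by weak lower semicontinuity and Fatou's lemma. Replacing it by its concave hull increases neither integral. So there is a concave minimizer $b$. It is not identically zero, hence it is positive in the interior, and its cost is positive. Compactly supported variations give
\begin{equation}\label{eq:EL}
a_1b''=-a_2\mathbf 1_{\mathcal A}/b^2
\end{equation}
in the interior, so $b'$ is locally Lipschitz there. Multiply by $b'$ and integrate between $\alpha$ and a maximum point of $b$. Since $b$ is monotone on that range, we get $\frac12a_1b'(\alpha)^2\le a_2/b(\alpha)$.

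\emph{Proof of 2)}:
Clearly $\Phi(\K_\eps)\ge\Phi(\K)$. Let $b$ be a minimizer for $\K$, and use $b+\eta b_0$ as a test function for $\K_\eps$. Let $\eps\to0$ by dominated convergence, and then let $\eta\to0$.

\emph{Proof of 3)}:
If $\K$ has measure zero in the piece, take $\psi=0$. Otherwise let $b$ be the concave minimizer for $\K$. Optimality among the multiples of $b$ gives $a_1\int(b')^2=\int_\K a_2/b$. So the minimum equals $\frac32\int_\K a_2/b$.

Put $\psi=-a_1b'$. By \eqref{eq:EL}, $\psi$ is continuous and non-decreasing in the interior, it is locally constant off $\K$, and $\psi'=a_2\mathbf 1_\K/b^2$. Hence
\[
2\int_\K\sqrt{a_2\psi'}-\int\frac{\psi^2}{2a_1}=2\int_\K\frac{a_2}b-\frac{a_1}2\int(b')^2=\frac32\int_\K\frac{a_2}b .
\]
Clipping $\psi$ to $[-n,n]$, and extending it continuously to the left endpoint, makes it admissible. As $n\to\infty$, both integrals on the left converge by monotone convergence.
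\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}
For finite IID sources with finite distortions and deterministic encoders, and under (A1) and (A2), we computed the redundancy of sequential encoding at three scales. The concave hull of the effective CRDF determines the limiting distortion \cite{GSOS}, and we showed that it also determines the coefficient of $\sqrt{N\log N}$. At smaller scales the contact set matters. In particular, a constant-rate link has excess distortion of order $(\log N/N)^{2/3}$ per symbol, whereas a block code with the same number of bits has $O(\log N/N)$.

Our theorems do not give the order of $\rho_N$ when every applicable coefficient vanishes. This happens, for instance, with a piecewise linear hull and an isolated tangential contact. They also do not cover continuous sources, linear parts of the distortion-rate function, or randomized encoders. These cases remain open.

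\end{document}
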